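# Minimax Kalman Updates for High Dimensional Tensor Data with Accurate Observations

Claude

*Autonomous unpublished manuscript*

**Abstract.** A centered Gaussian field on a lattice is to be reconstructed from observations with known noise variance $r\le 1$. Its covariance matrix has bounded norm, may be singular, and is known only through a decay bound and $n$ independent copies of the field. We study the minimax excess mean squared error per grid over the Kalman update that knows the covariance, on large lattices and for the least favorable set of observed grids. Under entrywise decay bounds of polynomial type, this error has exact order $\min\{1,N(r/\sqrt n)/n\}$, where $N(u)$ counts the lags at which the covariance may reach $u$. A reweighted localization estimator attains this order in polynomial time. We also find the exact order for the multi-bandable class with polynomial decay. For covariances supported on a box of $V$ lags, $2\le V\le n$, the error lies between constant multiples of $V/n$ and $V\log n/n$, even for noiseless observations. In contrast, inserting a localization estimator with window volume $o(n)$ into the Kalman formula is inconsistent once $r$ is below a fixed negative power of $n$.

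*Keywords:* Data assimilation; High dimensionality; Kalman gain; Localization; Minimax rate; Tensor data.

## 1. Introduction

In data assimilation, a covariance matrix is estimated in order to reconstruct a field from partial observations. The statistical theory of localization has mostly measured the error of the covariance estimate itself. Bickel and Levina (2008) and Cai, Zhang and Zhou (2010) treated variables on a line. Sun, Chen and Qiu (2026), abbreviated SCQ below, obtained minimax rates on lattices of any order. SCQ then assessed their estimator by inserting it into the Kalman formula and recovering an ocean salinity field from 5% of its grids. This leaves two questions. How well can the field be recovered from $n$ ensemble members? Does a minimax covariance estimator give the best recovery?

The available bounds pass through the continuity of the Kalman gain, and they deteriorate as the observations become accurate. Chen, Sun and Wang (2025) keep the observation error covariance bounded below. The constants of Al-Ghattas and Sanz-Alonso (2024) depend on its inverse. In related work, Cheng, Sanz-Alonso and Waniorek (2026) study block-localized filters over long times under weak coupling. Chen and Sanz-Alonso (2024) handle ill-conditioning through assumptions on the precision operator, which bandable classes do not supply. To our knowledge, the minimax reconstruction error over these classes as a function of the noise level was unknown.

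This paper determines it for one update of a centered Gaussian field with bounded covariance norm and known noise variance $r\le1$. No lower bound on eigenvalues and no upper bound on the dimension is imposed. The lower bounds require a sufficiently large lattice and hold for randomly placed observations. There are three findings.

1. For entrywise decay bounds of polynomial type, the minimax excess error has order $\min\{1,N(r/\sqrt n)/n\}$. Thus covariances as small as $r/\sqrt n$ matter, although for small $r$ they are far below the sampling error $1/\sqrt n$. A polynomial time estimator attains the rate. For the polynomial multi-bandable class of SCQ, with effective exponent $a$, the rate is $\min\{1,r^{-1/(a+1)}n^{-(2a+1)/(2a+2)}\}$.
2. For covariances supported on a box of $V$ lags and pointwise observations, the error is $O(V\log n/n)$ at every noise level, including $r=0$. The condition number does not enter.
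3. The plug-in update fails when $r\le n^{-C_*}$, for a constant $C_*$. This holds for every localization function and every window of volume $o(n)$.

Section 2 formulates the problem. Section 3 introduces the covariance classes and the estimator. Section 4 states the results, and Section 5 concludes. All proofs are in the supplementary material (SM) that follows.

## 2. Preliminaries

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm and $\preceq$ for the semidefinite order. The positive part of a symmetric matrix $M$ is $M_+$. Positive constants $c,C$ may depend on the lattice order and on fixed decay parameters, but never on $n$, $p$ or $r$.

The lattice $\prod_{\ell=1}^d\{1,\dots,p_\ell\}$ has $p$ grids. The *lag* $\delta_{ij}\in\mathbb Z_+^d$ is the vector of absolute coordinate differences between grids $i$ and $j$. Let $X,X_1,\dots,X_n$ be independent $\mathcal N(0,\Sigma)$ vectors, with $n\ge2$ and $0\preceq\Sigma\preceq I$. We observe the ensemble $X_1,\dots,X_n$ and

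$$Y=HX+\sqrt r\,\xi .$$

Here $\xi\sim\mathcal N(0,I)$ is independent of the fields, $H$ and $r\in[0,1]$ are known, and $\|H\|\le1$. We call $H$ a *selection* if $HX$ lists the values of $X$ on a subset of the grids.

If $\Sigma$ were known, the best reconstruction would be

$$\mathbb E(X\mid Y)=KY,\qquad K=K(\Sigma)=\Sigma H^{\mathsf T}(H\Sigma H^{\mathsf T}+rI)^{-1},\tag{2.1}$$

with a pseudo-inverse when $r=0$. The *regret* of a reconstruction $\hat X$ is

$$\operatorname{Reg}(\hat X)=p^{-1}\{\mathbb E\|\hat X-X\|^2-\mathbb E\|KY-X\|^2\}=p^{-1}\mathbb E\|\hat X-KY\|^2 .$$

For a covariance class $\mathcal C$, put

$$R(\mathcal C;H)=\inf_{\hat X}\sup_{\Sigma\in\mathcal C}\operatorname{Reg}(\hat X),\qquad R(\mathcal C)=\max_{\text{selections }H}R(\mathcal C;H).$$

The infimum is over all measurable, possibly randomized, functions of the ensemble and $Y$. The choice $\hat X=0$ shows that $R\le1$.

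Up to constants, the multi-bandable class of SCQ with polynomial decay is

$$\mathcal U(\boldsymbol\alpha)=\Big\{0\preceq\Sigma\preceq I:\ \sum_{i:\,\delta_{ij\ell}>k}|\sigma_{ij}|\le C_0k^{-\alpha_\ell}\ \text{ for all } j,\ \ell \text{ and } k\ge1\Big\}.$$

On large lattices, their squared spectral norm rate is $n^{-2a/(2a+1)}+\log p/n$, where $a=(\sum_\ell\alpha_\ell^{-1})^{-1}$.

The usual way to transfer such a rate is a perturbation bound. Let $r>0$, $0\preceq\Sigma'\preceq I$ and $K'=K(\Sigma')$. Then

$$K'-K=(I-K'H)(\Sigma'-\Sigma)H^{\mathsf T}(H\Sigma H^{\mathsf T}+rI)^{-1}.$$

Since $rK'K'^{\mathsf T}\preceq\Sigma'$, we have $\|K'\|\le r^{-1/2}$, and therefore

$$\mathbb E\|(K'-K)Y\|^2\le4r^{-2}\|\Sigma'-\Sigma\|_F^2.\tag{2.2}$$

After clipping eigenvalues to $[0,1]$, the SCQ rate thus guarantees consistent reconstruction when $r\gg n^{-a/(2a+1)}+\sqrt{\log p/n}$. Theorem 3 will show that the true boundary is $r\asymp n^{-a-1/2}$.

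## 3. Methodology

### 3.1. Envelope covariance classes

**Assumption 1.** The envelope $\omega:\mathbb Z_+^d\to[0,1]$ is non-increasing in each coordinate and vanishes at infinity. It satisfies $\omega(0)=1$ and $\omega(e_1)>0$, where $e_1=(1,0,\dots,0)$.

Write $\omega_{ij}=\omega(\delta_{ij})$ and define

$$\mathcal C(\omega)=\{0\preceq\Sigma\preceq I:\ |\sigma_{ij}|\le\omega_{ij}\},\qquad N(u)=\#\{\delta:\omega(\delta)\ge u\}.$$

Members of $\mathcal C(\omega)$ need not be stationary, separable or invertible. We say that $\omega$ is of *polynomial type* if it also satisfies the following.

**Assumption 2.** There are $0<\beta_1\le\beta_2<2$ such that $c\lambda^{\beta_1}\le N(u/\lambda)/N(u)\le C\lambda^{\beta_2}$ whenever $0<u\le1\le\lambda$.

For a vector $k$ of positive integers, the *finite range class* $\mathcal F(k)$ has envelope $\mathbb I\{\delta_\ell<k_\ell\text{ for all }\ell\}$. Its counting function on $(0,1]$ is the constant $V(k)=\prod_\ell k_\ell$, so it is treated separately.

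### 3.2. Reweighted localization estimator

The estimator of SCQ multiplies each sample covariance by a weight $h(\delta_{ij}/k_h)$. This controls absolute errors. Formula (2.1), however, divides by variances as small as $r$, and so it needs small relative errors. We therefore localize in the metric of a current covariance estimate, and refine that metric in stages.

Let $r>0$ and set

$$T=\begin{pmatrix}I\\ r^{-1/2}H\end{pmatrix},\qquad J=I+T\Sigma T^{\mathsf T},\qquad \tilde Y=r^{-1/2}Y.$$

Then $\|T\|^2\le2/r$ and $I\preceq J\preceq(3/r)I$. In the corresponding blocks, $J_{11}=I+\Sigma$, $J_{22}=\operatorname{Cov}(\tilde Y)$ and $KY=J_{12}J_{22}^{-1}\tilde Y$.

Let $\kappa_j=(4/3)^j$ and $r_j=r\kappa_j$, and let $j_0$ be the first index with $r_{j_0}\ge3$. Suppose $n\ge2(j_0+1)^2$. Take disjoint batches of the ensemble, of sizes

$$b_j=\lfloor n/\{2(j+1)^2\}\rfloor,\qquad 0\le j\le j_0,$$

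and let $S_j$ be the average of $X_tX_t^{\mathsf T}$ over batch $j$.

Let $\mathcal L_j$ be the space of symmetric matrices supported on $\mathcal I_j=\{(i,i'):\omega_{ii'}\ge r_j/\sqrt{b_j}\}$. For a positive definite $P$, define

$$\mathcal AM=P^{-1/2}TMT^{\mathsf T}P^{-1/2},\qquad \operatorname{pen}_j(M)=\frac1{b_j}\sum_{(i,i')\in\mathcal I_j}\frac{M_{ii'}^2}{\omega_{ii'}^2}.$$

Let $M_1,\dots,M_D$ be an orthonormal basis of $\mathcal L_j$ for the quadratic form $G(M)=\|\mathcal AM\|_F^2+\operatorname{pen}_j(M)$. The *leverage matrix* $\Lambda=\sum_s(\mathcal AM_s)^2$ does not depend on the choice of basis.

Start from $P=\kappa_{j_0}I$. For $j=j_0,\dots,0$, perform the following steps.

1. *Inflation.* While $\|\Lambda\|>b_j/200$, take a leading unit eigenvector $v$ of $\Lambda$, replace $P$ by $P+P^{1/2}vv^{\mathsf T}P^{1/2}$, and recompute $\Lambda$. Call the final matrix $P_j$.
2. *Localization.* With $P=P_j$, compute
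$$\tilde\Sigma_j=\arg\min_{M\in\mathcal L_j}\{\|\mathcal A(M-S_j)\|_F^2+\operatorname{pen}_j(M)\},\qquad \hat A_j=P_j^{-1}+(\mathcal A\tilde\Sigma_j)_+ .$$
3. *Reweighting.* If $j\ge1$, replace $P$ by $\frac12P_j^{1/2}(I+\hat A_j)P_j^{1/2}+\frac14\kappa_jI$.

At the end, raise all eigenvalues of $\hat A_0$ below $1/9$ to $1/9$, call the result $\bar A$, and set $\hat J=P_0^{1/2}\bar AP_0^{1/2}$. Let $\Pi$ be the spectral projection of $\Omega=\hat J_{11}-\hat J_{12}\hat J_{22}^{-1}\hat J_{21}$ onto its eigenvalues at most $4$. The *reweighted localization estimator* of the field is

$$\hat X=\Pi\hat J_{12}\hat J_{22}^{-1}\tilde Y.\tag{3.1}$$

When $H$ is a selection and $P$ is a multiple of $I$, Step 2 is an ordinary entrywise taper of $S_j$.

Reweighting a linear covariance model goes back to Anderson (1973). Reducing the condition number in stages is used by Kamath, Li, Singhal and Ullman (2019), with more samples than dimensions. Step 1 is related to the leverage equalization of Forster (2002) and Cohen and Peng (2015). Here it lets the iteration run with $n\ll p$, although $P$ may remain far from $J$ in some directions.

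## 4. Theoretical Results

The first lemma converts relative Frobenius error into regret, with no factor depending on $r$.

**Lemma 1.** *For any fixed positive definite $\hat J$, the rule (3.1) satisfies*

$$\mathbb E\|\hat X-KY\|^2\le32\,\|\hat J^{-1/2}J\hat J^{-1/2}-I\|_F^2 .$$

The second bounds that relative error. Put

$$\Delta_j=\frac1{b_j}\sum_{i,i'}\log\Big(1+\frac{4b_j\omega_{ii'}^2}{r_j^2}\Big).$$

**Lemma 2.** *Let $\Sigma\in\mathcal C(\omega)$, $0<r\le1$ and $n\ge2(j_0+1)^2$. Stage $j$ makes at most $400\Delta_j$ inflations, and for an absolute constant $C$,*

$$\mathbb E\|\hat J^{-1/2}J\hat J^{-1/2}-I\|_F^2\le C\sum_{j=0}^{j_0}\Delta_j .$$

In particular, (3.1) uses polynomially many standard matrix operations.

**Theorem 1.** *Under Assumptions 1 and 2, for every lattice, every $H$ with $\|H\|\le1$ and every $0<r\le1$,*

$$R(\mathcal C(\omega);H)\le C\min\{1,N(r/\sqrt n)/n\}.$$

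*The bound is attained by (3.1) when $n\ge\max\{N(r/\sqrt n),2(j_0+1)^2\}$, and by $\hat X=0$ otherwise.*

The matching lower bound already holds when the observed grids are chosen at random.

**Theorem 2.** *Let Assumption 1 hold, let $0\le r\le r'\le1$ with $r'>0$, and put $u=r'/\sqrt n$. Suppose that*

$$p_\ell\ge2\min\big\{n,\ \#\{t\ge0:\omega(te_\ell)\ge u\}\big\}\quad\text{for all }\ell.\tag{4.1}$$

*If $H$ selects each grid independently with probability $\pi\in(0,1)$, then*

$$\mathbb E_H\,R(\mathcal C(\omega);H)\ge c\min\{1,N(u)/n\},$$

*where $c$ depends only on $d$, $\pi$ and $\omega(e_1)$.*

Taking $r'=r>0$, we conclude under Assumptions 1 and 2 and condition (4.1) that

$$\boxed{\,R(\mathcal C(\omega))\asymp\min\Big\{1,\ \frac{N(r/\sqrt n)}{n}\Big\}.}\tag{4.2}$$

**Example (isotropic decay).** The envelope $\min\{1,C\|\delta\|^{-\alpha-d}\}$ gives the class $\mathcal W$ of SCQ. Here $N(u)\asymp u^{-d/(\alpha+d)}$, and the rate is

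$$\min\{1,\ r^{-d/(\alpha+d)}n^{-(2\alpha+d)/(2\alpha+2d)}\}.$$

For $r\asymp1$ this equals their Frobenius rate. Accurate observations multiply it by $r^{-d/(\alpha+d)}$, far less than the factor $r^{-2}$ in (2.2).

**Example (product decay).** The envelope $\prod_\ell\max(1,\delta_\ell)^{-\alpha_\ell-1}$ corresponds to their class $\mathcal V$. Let $\alpha_*=\min_\ell\alpha_\ell$ be attained $m$ times. Counting the points of a hyperbolic cross gives $N(u)\asymp u^{-1/(\alpha_*+1)}\log^{m-1}(e/u)$. The rate is

$$\min\{1,\ r^{-1/(\alpha_*+1)}n^{-(2\alpha_*+1)/(2\alpha_*+2)}\log^{m-1}(en/r)\}.$$

The lattice order affects only the logarithm and the constants.

The class $\mathcal U(\boldsymbol\alpha)$ and the case $r=0$ need a different tool. The next lemma places no condition on the covariance of $Y$, and it has no factor depending on the output dimension $q$.

**Lemma 3.** *Let $(Z,Y),(Z_1,Y_1),\dots,(Z_n,Y_n)$ be independent copies of a centered Gaussian vector, with $Z\in\mathbb R^q$, $\operatorname{Cov}(Z)\preceq I$ and $\mathbb E(Z\mid Y)=KY$. Suppose a measurable rule assigns to each $(y_1,\dots,y_n)$ a nonempty set $F(y_1,\dots,y_n)\subset(\mathbb R^q)^n$ with at most $e^\eta$ elements, and*

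$$\mathbb E\min_{g\in F(Y_1,\dots,Y_n)}\sum_{t=1}^n\|g_t-KY_t\|^2\le\zeta .$$

*Then there is an estimator $\hat Z$, built from the rule, the $n$ pairs and $Y$, such that $\mathbb E\|\hat Z-KY\|^2\le32(\eta+\zeta)/n$.*

The proof first builds a list of candidates by progressive mixing (Yang and Barron, 1999; Catoni, 2004), using the unlabeled query as in Vovk (2001). It then chooses from the list by exponential weights (Leung and Barron, 2006). That choice needs a noisy view of the unknown answer. We create one by rotating the query with a training pair, in the spirit of the self-correction of linear maps by Blum, Luby and Rubinfeld (1993).

**Theorem 3.** *For $0<r\le1$ and $\min_\ell p_\ell\ge2n$,*

$$R(\mathcal U(\boldsymbol\alpha))\asymp\min\{1,\ r^{-1/(a+1)}n^{-(2a+1)/(2a+2)}\}.$$

*The upper bound holds for every lattice and every $H$ with $\|H\|\le1$.*

We turn to finite range covariances. Distant observations can matter for prediction at a given location; see Stein (2011) on the screening effect. For finite range fields, screening always holds on average over the grids.

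**Lemma 4.** *Let $\Sigma\in\mathcal F(k)$, let $H$ be a selection and let $r\ge0$. For an integer $L\ge1$, cut the lattice into boxes $B$ with sides $Lk_\ell$, truncated at the boundary. If $Y_B$ denotes the observations inside $B$, then*

$$\frac1p\sum_B\mathbb E\|\mathbb E(X_B\mid Y)-\mathbb E(X_B\mid Y_B)\|^2\le\frac{2d}L .$$

**Theorem 4.** *Let $V=V(k)\le n$. For every $r\in[0,1]$,*

$$c\,\frac Vn\le R(\mathcal F(k))\le C\min\Big\{\frac{V\log n}n,\ \Big(\frac Vn\Big)^{1/(d+1)}\Big\},$$

*where $c$ and $C$ depend only on $d$. The lower bound requires $k_1\ge2$ and $p_\ell\ge2k_\ell$ for all $\ell$.*

Under these conditions, consistent reconstruction is possible exactly when $V=o(n)$. Noiseless observations of a singular field cost at most a factor $\log n$ relative to $r=1$.

Finally, consider the plug-in update $K(\hat\Sigma)Y$, where

$$\hat\Sigma=[h(\delta_{ij}/k_h)S_{ij}],\qquad S=n^{-1}\sum_tX_tX_t^{\mathsf T}.$$

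Centering $S$ only changes $n$ to $n-1$. We allow any $h$ that is non-increasing in each coordinate, equals $1$ at the origin, and vanishes when some coordinate is at least $1$. This covers banding, tapering and the Gaspari–Cohn function.

**Theorem 5.** *Let Assumption 1 hold with $\omega(2e_1)>0$. There are constants $C_*=C_*(d)$, $c$ and $n_0$ with the following property. Let $n\ge n_0$ and $0<r\le n^{-C_*}$. For every $h$ as above and every integer vector $k_h$ with $V(k_h)\le2^{-d-3}n$ and $p_1\ge2k_{h1}+6$, there are a selection $H$ and a matrix $\Sigma\in\mathcal C(\omega)$ such that*

$$p^{-1}\mathbb E\big\{\|K(\hat\Sigma)Y-KY\|^2\mid X_1,\dots,X_n\big\}\ge c$$

*with probability at least $1/2$.*

For a fixed range $k$ with $k_1\ge3$, the plug-in regret therefore stays bounded away from zero, while the minimax regret is $O(\log n/n)$. At $r=n^{-C_*}$, the plug-in update also fails on the isotropic class, where the minimax regret tends to zero if $\alpha/d+1/2>C_*$.

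## 5. Conclusion

For Gaussian lattice fields, the difficulty of reconstruction is governed by the lags whose covariance may exceed $r/\sqrt n$. A minimax covariance estimator need not give a consistent reconstruction. Localizing in a learned metric gives the optimal rate for envelopes of polynomial type.

The results concern one update, a known decay bound and an error averaged over grids. We do not know whether the logarithm in Theorem 4 is necessary. The estimators derived from Lemma 3 are not computationally efficient. The exponent in Theorem 5 is not optimized, and that theorem does not cover eigenvalue trimming or an artificially increased $r$.

## Supplementary Material

### S.1. Proof of Lemma 1

Put $x=\|\hat J^{-1/2}J\hat J^{-1/2}-I\|_F^2$, $K_*=J_{12}J_{22}^{-1}$ and $K_0=\hat J_{12}\hat J_{22}^{-1}$. Let $(Z,\tilde Y)\sim\mathcal N(0,J)$, and let $F$ be the covariance matrix of

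$$\big(\Omega^{-1/2}(Z-K_0\tilde Y),\ \hat J_{22}^{-1/2}\tilde Y\big).$$

This linear map whitens $\hat J$, so $\|F-I\|_F^2=x$. Regressing the first component on the second gives

$$\mathbb E\|\Omega^{-1/2}(K_*-K_0)\tilde Y\|^2=\operatorname{tr}(F_{12}F_{22}^{-1}F_{21}).$$

Expand $F_{22}^{-1}$ in its eigenvectors. The eigenvalues of $F_{22}$ that are at least $1/2$ contribute at most $2\|F_{12}\|_F^2\le x$. There are $\nu\le4x$ other eigenvalues. Their contribution is a positive semidefinite matrix of rank at most $\nu$ that is dominated by $F_{11}$, so its trace is at most $\nu+\sqrt{\nu x}\le6x$. Since $\|\Pi\Omega^{1/2}\|^2\le4$, we get $\mathbb E\|\Pi(K_*-K_0)\tilde Y\|^2\le28x$.

For nonzero $v$ in the range of $I-\Pi$, we have $v^{\mathsf T}\hat J_{11}v>4\|v\|^2\ge2v^{\mathsf T}J_{11}v$. Hence $\hat J^{-1}J$ has at least $\operatorname{rank}(I-\Pi)$ eigenvalues below $1/2$, and this rank is at most $4x$. As $\operatorname{Cov}(K_*\tilde Y)\preceq\Sigma\preceq I$, it follows that $\mathbb E\|(I-\Pi)K_*\tilde Y\|^2\le4x$. Adding the two bounds proves the lemma. ∎

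### S.2. Proof of Lemma 2

Write $A_j=P_j^{-1/2}JP_j^{-1/2}$, $E_j=\hat A_j-A_j$ and $\Delta=\sum_j\Delta_j$. Since $\hat A_j\succeq0$ and $\kappa_j/2+\kappa_j/4=\kappa_{j-1}$, induction gives $P\succeq\kappa_jI$ throughout stage $j$. Hence

$$\|\mathcal AM\|_F\le2r_j^{-1}\|M\|_F.\tag{S.1}$$

**Step 1: the number of inflations.** Compute $\log\det G$ in a basis that is orthonormal for $\operatorname{pen}_j$. By (S.1), it always lies in $[0,b_j\Delta_j]$.

An inflation replaces $P^{-1}$ by $P^{-1/2}WP^{-1/2}$, where $W=I-vv^{\mathsf T}/2$. For $B=\mathcal AM$, it changes $\|B\|_F^2$ to

$$\operatorname{tr}(WBWB)\le\operatorname{tr}(BWB)=\|B\|_F^2-\tfrac12\|Bv\|^2 .$$

In the old basis $M_1,\dots,M_D$, the new form $G$ thus has trace at most $D-\frac12v^{\mathsf T}\Lambda v\le D-b_j/400$. Since $\log\lambda\le\lambda-1$, the log determinant falls by at least $b_j/400$. There are therefore at most $400\Delta_j$ inflations.

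**Step 2: the error of one stage.** Condition on the earlier batches, which determine $P_j$. Let $B_s=\mathcal AM_s$ and $\mathcal PF=\sum_s\langle B_s,F\rangle B_s$. The normal equations give $\mathcal A\tilde\Sigma_j=\mathcal P\mathcal AS_j$. The Gram matrix of the $B_s$ is dominated by $I$, so $0\preceq\mathcal P\preceq\mathrm{Id}$ and $\operatorname{tr}\Lambda\le D\le b_j\Delta_j$.

We have $A_j=P_j^{-1}+\mathcal A\Sigma$, and projection onto the positive semidefinite cone is a contraction. Thus

$$\|E_j\|_F\le\|\mathcal P\mathcal AS_j-\mathcal A\Sigma\|_F .$$

To bound the bias, replace $S_j$ by $\Sigma$ in the least squares objective, and compare the minimizer with the restriction of $\Sigma$ to $\mathcal I_j$. By (S.1),

$$\|\mathcal P\mathcal A\Sigma-\mathcal A\Sigma\|_F^2\le\frac4{r_j^2}\sum_{(i,i')\notin\mathcal I_j}\omega_{ii'}^2+\frac{|\mathcal I_j|}{b_j}\le3\Delta_j .$$

The variance is at most $\sum_s\operatorname{Var}\langle B_s,\mathcal AS_j\rangle$. By the Gaussian fourth moment formula and $0\preceq\mathcal A\Sigma\preceq A_j$, this is at most

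$$\frac2{b_j}\sum_s\operatorname{tr}(B_sA_jB_sA_j)\le\frac2{b_j}\operatorname{tr}(\Lambda A_j^2).$$

Let $U_j=\|(A_j-I)_+\|_F^2$. Using $A_j^2\preceq2I+2(A_j-I)_+^2$ and $\|\Lambda\|\le b_j/200$, we obtain

$$\mathbb E\|E_j\|_F^2\le7\Delta_j+\mathbb EU_j/50.\tag{S.2}$$

**Step 3: directions in which $P$ is too small.** The quantity $\sum_i\{\lambda_i(P^{-1}J)-1\}_+^2$ is non-increasing in $P$ and equals $U_j$ at $P_j$. In particular, $U_{j_0}=0$.

Put $W=(I+\hat A_j)/2\succeq I/2$. Then $P_{j-1}\succeq P_j^{1/2}WP_j^{1/2}$, and

$$W^{-1/2}A_jW^{-1/2}-I=(\hat A_j-I)(\hat A_j+I)^{-1}-W^{-1/2}E_jW^{-1/2}.$$

The map $M\mapsto\|M_+\|_F$ is 1-Lipschitz in the Frobenius norm. Therefore

$$\sqrt{U_{j-1}}\le\tfrac12\|(\hat A_j-I)_+\|_F+2\|E_j\|_F\le\tfrac12\sqrt{U_j}+\tfrac52\|E_j\|_F .$$

Squaring and applying (S.2) gives $\mathbb EU_{j-1}\le\frac34\mathbb EU_j+C\Delta_j$. Summing over $j$ and using (S.2) again yields

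$$\sum_j\mathbb E\|E_j\|_F^2\le C\Delta.\tag{S.3}$$

**Step 4: directions in which $P$ is too large.** For positive definite $P$ and $Q$, let $\Phi(P,Q)=\sum_i\log_+\lambda_i(Q^{-1}P)$. It is non-decreasing in $P$. For $B\succeq0$ and $\theta>0$,

$$\Phi(P+B,Q)\le\Phi(P,Q)+\operatorname{tr}(P^{-1}B),\qquad \Phi(\theta P+B,\theta Q+B)\le\Phi(P,Q).\tag{S.4}$$

For the first inequality, no eigenvalue decreases when $B$ is added, so $\Phi$ grows by at most $\log\det(P+B)-\log\det P\le\operatorname{tr}(P^{-1}B)$. The second follows from the Courant–Fischer formula and the scalar bound $(\theta x+z)/(\theta y+z)\le\max(1,x/y)$.

Set $Q_j=\frac32J+3\kappa_jI$ and $D_j=\frac12J+\frac14\kappa_jI$, so that $Q_{j-1}=\frac23Q_j+D_j$. The matrix $E_j'=(E_j-I/3)_+$ has trace at most $3\|E_j\|_F^2$. The matrix produced by the reweighting step is dominated by

$$\tfrac23P_j+D_j+\tfrac12P_j^{1/2}E_j'P_j^{1/2}.$$

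By (S.4), each inflation increases $\Phi$ by at most $1$. Hence

$$\Phi(P_{j-1},Q_{j-1})\le\Phi(P_j,Q_j)+3\|E_j\|_F^2+400\Delta_{j-1}.$$

Also $\Phi(P_{j_0},Q_{j_0})\le400\Delta_{j_0}$. By (S.3), $\mathbb E\Phi(P_0,Q_0)\le C\Delta$.

Let $\nu$ count the eigenvalues of $A_0$ below $1/9$. Since $Q_0\preceq\frac92J$, we have $\nu\log2\le\Phi(P_0,Q_0)$. Thus $\mathbb E\nu\le C\Delta$.

**Step 5: the final estimate.** The matrix $\bar A$ is the Frobenius projection of $\hat A_0$ onto $\{M\succeq I/9\}$. Consequently,

$$\|\hat J^{-1/2}J\hat J^{-1/2}-I\|_F\le9\|A_0-\bar A\|_F\le9\|E_0\|_F+\sqrt\nu .$$

Squaring and taking expectations completes the proof. ∎

### S.3. Proof of Theorem 1

If $n<2(j_0+1)^2$, Assumption 2 gives $N(r/\sqrt n)\ge cr^{-\beta_1}\ge c'n$, and $\hat X=0$ suffices. It also suffices if $N(r/\sqrt n)>n$.

Otherwise, Lemmas 1 and 2 give $\operatorname{Reg}(\hat X)\le Cp^{-1}\sum_j\Delta_j$. For $0<v\le1$, a dyadic decomposition and Assumption 2 yield

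$$\sum_\delta\log\Big(1+\frac{\omega(\delta)^2}{v^2}\Big)\le C\sum_{m\ge0}\big\{(m+1)N(2^mv)+4^{-m}N(2^{-m-1}v)\big\}\le CN(v).$$

Apply this with $v_j=r_j/(4\sqrt{b_j})$, which lies between $\kappa_jr/(4\sqrt n)$ and $1$. Each grid has at most $2^d$ partners at a given lag, and $b_j\ge n/\{4(j+1)^2\}$. Therefore

$$p^{-1}\Delta_j\le C\,\frac{N(v_j)}{b_j}\le C(j+1)^2\kappa_j^{-\beta_1}\frac{N(r/\sqrt n)}n .$$

The coefficients are summable in $j$. ∎

### S.4. Proof of Theorem 2

**Geometry.** Choose a coordinatewise downward closed set $\mathcal D\subset\{\omega\ge u\}$ with $N_0=\min\{n,N(u)\}$ elements. Let $m_\ell-1$ be its largest $\ell$th coordinate, so that $m_\ell\le N_0$. By (4.1), disjoint boxes with sides $2m_\ell$ cover at least a fraction $2^{-d}$ of the lattice. Tile these boxes with dominoes $\{i,i+e_1\}$.

Call a domino *active* if its first grid is observed and its second is not. Two active dominoes in one box, possibly equal, are *neighbors* if the lag between their first grids lies in $\mathcal D$. Every degree is at most $2^dN_0$.

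At least half of the elements of $\mathcal D$ have an even first coordinate. Translation by any such element keeps at least a fraction $2^{-d}$ of the dominoes inside their box. Summing over active dominoes $s$, we get

$$\mathbb E_H\sum_s\deg(s)\ge cpN_0.\tag{S.5}$$

**The prior.** Fix $H$ and put $\beta=c_0/\sqrt n$. Let $\Theta$ be symmetric and indexed by the active dominoes, with entries $\pm\beta$ at neighbor pairs and zero elsewhere.

Bandeira and van Handel (2016) show that a symmetric $q\times q$ matrix of independent random signs on a pattern of maximum degree $m$ has expected norm at most $C(\sqrt m+\sqrt{\log q})$. Within one box, this gives $\mathbb E\|\Theta\|\le C\beta\sqrt{N_0}\le Cc_0$. For small $c_0$, at least $9/10$ of the sign patterns in each box are therefore *admissible*, meaning that the norm is at most $1/10$.

Draw the pattern uniformly from the admissible ones, independently across boxes. Flipping any specified sign preserves admissibility with probability at least $8/9$.

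Let $(y,z)$ be centered Gaussian with

$$\operatorname{Cov}(y)=I+\Theta,\qquad \operatorname{Cov}(z)=I,\qquad \operatorname{Cov}(y,z)=I/2.$$

Its covariance eigenvalues lie in $[0.4,1.6]$. With $\gamma^2=\omega(e_1)/2$, let $X$ equal $(\gamma\sqrt{r'}y_s,\gamma z_s)$ on each active domino $s$, and zero elsewhere. Then $\Sigma\in\mathcal C(\omega)$, because $\gamma^2r'\beta\le u$.

Divide the observations on active dominoes by $\gamma\sqrt{r'}$ to get $W\sim\mathcal N(0,\lambda I+\Theta)$, where $1\le\lambda\le1+\gamma^{-2}$. The other observations are pure noise and can be treated as auxiliary randomness. At the second grid of $s$, the Kalman update is

$$\tfrac\gamma2\,g_\Theta^{\mathsf T}W,\qquad g_\Theta=(\lambda I+\Theta)^{-1}e_s .$$

**Reduction to estimating one row.** Fix $s$ and reveal all entries of $\Theta$ outside row and column $s$. Let $\Theta$ and $\Theta'$ be admissible and agree with the revealed entries. Then $\|\Theta-\Theta'\|\le\sqrt2\|(\Theta-\Theta')e_s\|$ and $\|\lambda g_\Theta-e_s\|\le1/9$. The identity $g_{\Theta'}-g_\Theta=(\lambda I+\Theta')^{-1}(\Theta-\Theta')g_\Theta$ now gives

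$$\|g_{\Theta'}-g_\Theta\|\ge c\|(\Theta'-\Theta)e_s\|.\tag{S.6}$$

Let $\mathbb P_0$ be the law of $W$ when row and column $s$ of $\Theta$ are set to zero. By the Gaussian Kullback–Leibler formula and Pinsker's inequality, its total variation distance from the true law is at most $C\beta\sqrt{N_0}\le1/8$, for small $c_0$.

Condition on the ensemble and on all auxiliary randomness. Write any reconstruction at the second grid of $s$ as $\frac\gamma2f(W)$, and let $L=\mathbb E_\Theta\{f(W)-g_\Theta^{\mathsf T}W\}^2$. Among the admissible matrices that agree with the revealed entries, let $\hat\Theta$ minimize the $3/4$-quantile of $|f(W)-g_{\hat\Theta}^{\mathsf T}W|$ under $\mathbb P_0$.

By Markov's inequality and the total variation bound, this quantile is at most $\sqrt{8L}$ at the true $\Theta$. Hence

$$\mathbb P_0\big\{|(g_{\hat\Theta}-g_\Theta)^{\mathsf T}W|\le2\sqrt{8L}\big\}\ge\tfrac12 .$$

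Under $\mathbb P_0$, the vector $W$ is Gaussian with covariance at least $0.9I$. Together with (S.6), this gives $\|(\hat\Theta-\Theta)e_s\|^2\le CL$.

**Testing the signs.** Two admissible matrices that differ in one sign give ensemble laws at total variation distance at most $C\beta\sqrt n\le1/2$. Pairing such matrices, as in Assouad's lemma, shows that $\hat\Theta$ misses each sign in row $s$ with probability at least $\frac89\cdot\frac14$. Thus $\mathbb EL\ge c\beta^2\deg(s)$. Sum over $s$, divide by $p$ and apply (S.5). ∎

### S.5. Proof of Lemma 3

For a probability measure $Q$ on $\mathbb R^q$, define

$$\Psi(Q,f)=-\log\int e^{-\|g-f\|^2/8}\,Q(dg).$$

**Step 1: a list of candidates.** On $F(Y_1,\dots,Y_n)$, define probability weights $w_t(g)\propto\exp\{-\frac14\sum_{i<t}\|Z_i-g_i\|^2\}$. Let $Q_t$ be the law of $g_t$ under $w_t$, and put $\ell_t(g)=\|Z_t-g_t\|^2-\|Z_t-KY_t\|^2$. If $g^\circ$ attains the minimum in the hypothesis, telescoping gives

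$$-\sum_t\log\sum_gw_t(g)e^{-\ell_t(g)/4}\le\eta+\frac14\sum_t\ell_t(g^\circ).$$

Given all the $Y_i$ and the earlier $Z_i$, the residual $Z_t-KY_t$ is centered Gaussian with covariance at most $I$. The conditional mean of $e^{-\ell_t(g)/4}$ is therefore at most $e^{-\|g_t-KY_t\|^2/8}$. By Jensen's inequality,

$$\sum_t\mathbb E\Psi(Q_t,KY_t)\le\eta+\zeta/4 .$$

Now take the first $n-1$ pairs and an independent query $Y^\circ$ distributed as $Y$. Insert $Y^\circ$ at position $t$ of the sequence and compute $Q_t$, which needs only $Z_1,\dots,Z_{t-1}$. Let $Q$ be the average of these $n$ measures. Since $\Psi$ is convex in $Q$,

$$\mathbb E\Psi(Q,KY^\circ)\le(\eta+\zeta)/n.\tag{S.7}$$

**Step 2: choosing from the list.** Fix $Q$ and $f$. Suppose we also see $W=f+e$, where $e$ is centered Gaussian with covariance at most $2I$. Let $Q'\propto e^{-\|W-g\|^2/8}Q$ and put $\ell(g)=\|g-f\|^2-2\langle e,g-f\rangle$. Jensen's inequality gives

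$$\frac1{16}\int\|g-f\|^2dQ'\le\log\int e^{\|g-f\|^2/16-\ell(g)/8}dQ-\log\int e^{-\ell(g)/8}dQ .$$

The first term on the right has non-positive mean, since $\mathbb Ee^{-\ell(g)/8}\le e^{-\|g-f\|^2/16}$. With $Q''\propto e^{-\|g-f\|^2/8}Q$, another use of Jensen's inequality gives

$$-\log\int e^{-\ell(g)/8}dQ\le\Psi(Q,f)-\frac14\int\langle e,g-f\rangle\,dQ'',$$

and the last integral has mean zero. The mean $\hat f$ of $Q'$ thus satisfies

$$\mathbb E\|\hat f-f\|^2\le16\Psi(Q,f).\tag{S.8}$$

**Step 3: rotation.** The pairs $(Z_\pm,Y_\pm)=\{(Z_n,Y_n)\pm(Z,Y)\}/\sqrt2$ are independent copies of $(Z,Y)$. Both $Y_+$ and $Y_-$ are observed, and so is

$$W=\sqrt2Z_n=KY_\pm+\{(Z_\pm-KY_\pm)+Z_\mp\}.$$

For either sign, the term in braces is centered Gaussian with covariance at most $2I$. It is independent of $Y_\pm$ and of the first $n-1$ pairs.

By (S.7) and (S.8), we obtain estimators $\hat f_\pm$ of $KY_\pm$ with risk at most $16(\eta+\zeta)/n$. Since $KY=(KY_+-KY_-)/\sqrt2$, the estimator $\hat Z=(\hat f_+-\hat f_-)/\sqrt2$ has the stated risk. ∎

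### S.6. Proof of Theorem 3

Form the pairs $(X_t,HX_t+\sqrt r\xi_t)$ with simulated noise $\xi_t$.

For a fixed row of $\Sigma\in\mathcal U(\boldsymbol\alpha)$, the box $\{\delta_\ell\le2^{ma/\alpha_\ell}\text{ for all }\ell\}$ contains at most $C2^m$ entries. The absolute sum of the entries outside it is at most $C2^{-ma}$. The row thus splits into blocks $m=0,1,\dots$ of length at most $C2^m$ and $\ell_1$ norm at most $C2^{-ma}$.

The set of all such sequences has $\ell_2$ metric entropy at most $C\epsilon^{-2/(2a+1)}$ at scale $\epsilon\le1$ (Triebel, 1997, Theorem 8.2). Covering row by row, we obtain a net inside $\mathcal U(\boldsymbol\alpha)$ with Frobenius radius $2\epsilon\sqrt p$ and log cardinality at most $Cp\,\epsilon^{-2/(2a+1)}$.

Let $F$ consist of the vectors $(K(\Sigma')y_t)_{t\le n}$ with $\Sigma'$ in the net. By (2.2) and Lemma 3, the regret is at most

$$C\{\epsilon^{-2/(2a+1)}/n+\epsilon^2/r^2\}.$$

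The choice $\epsilon=(r^2/n)^{(2a+1)/(4a+4)}$ proves the upper bound.

For the lower bound, let $\omega(0)=1$ and $\omega(\delta)=c(\max_\ell\delta_\ell^{\alpha_\ell})^{-1-1/a}$ for $\delta\ne0$. For $x\ge1$, the number of lags with $\max_\ell\delta_\ell^{\alpha_\ell}\le x$ has order $x^{1/a}$. Dyadic summation shows that $\mathcal C(\omega)\subset\mathcal U(\boldsymbol\alpha)$ when $c$ is small. Moreover, $N(u)\asymp u^{-1/(a+1)}$. Theorem 2 with $r'=r$ completes the proof. ∎

### S.7. Proofs of Lemma 4 and Theorem 4

*Proof of Lemma 4.* Let $H_B$ select the observed grids of $B$, write $\mathbb E(X_B\mid Y_B)=K_BY_B$, and let $Y'$ collect the observations outside $B$. The difference $\mathbb E(X_B\mid Y)-K_BY_B$ is the regression of $X_B-K_BY_B$ on $Y'-\mathbb E(Y'\mid Y_B)$. It takes values in the range of

$$\operatorname{Cov}(X_B-K_BY_B,Y')=(I-K_BH_B)\operatorname{Cov}(X_B,Y').$$

The rank of this matrix is at most the number $\nu_B$ of grids in $B$ that are correlated with some grid outside $B$. The covariance of the difference is dominated by $\operatorname{Cov}(X_B)\preceq I$, so its mean square is at most $\nu_B$.

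Direction $\ell$ has at most $p_\ell/(Lk_\ell)$ cuts, and each cut accounts for at most $2k_\ell p/p_\ell$ such grids. Hence $\sum_B\nu_B\le2dp/L$. ∎

*Proof of Theorem 4.* The lower bound is Theorem 2 with $r'=1$. For the upper bounds, we estimate $K_BY_B$ in each box from the pairs $(X_{t,B},H_BX_{t,B}+\sqrt r\xi_t)$.

First take $L=n$, so that a box has $q\le n^{d+1}$ grids. Consider the gains

$$MH_B^{\mathsf T}(H_BMH_B^{\mathsf T}+\lambda I)^{-1},$$

wherever the inverse exists. Here $\lambda$ is real, and $M$ is symmetric with the zero pattern of $\mathcal F(k)$. There are $D\le2^dVq+1$ parameters. Taking $M=\operatorname{Cov}(X_B)$ and $\lambda\downarrow r$ shows that $K_B$ is a limit of such gains, also when $r=0$.

Given $y_1,\dots,y_n$, apply each gain to these vectors. Clip all $qn$ coordinates to $[-n,n]$ and round them down to $n^{-1}\mathbb Z$. Let $F(y_1,\dots,y_n)$ be the set of results. This rule is semialgebraic, hence measurable.

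Each unrounded coordinate is a ratio of polynomials of degree at most $q$ in the parameters, with a common denominator. The rounded vector is therefore determined by the signs of at most $Cqn^3$ polynomials of degree at most $q$. A family of $m$ polynomials of degree at most $q$ in $D$ variables has at most $(Cqm)^D$ sign vectors, zeros included (Warren, 1968; Pollack and Roy, 1993). We may thus take $\eta=CVq\log n$.

Some element of $F$ approximates each true coordinate $f$ within $2/n+(|f|-n)_+$. As $f$ is centered Gaussian with variance at most $1$, we may take $\zeta=Cq/n$. Lemma 3 gives risk at most $CVq\log n/n$ in the box. Summing over boxes and applying Lemma 4 proves the first upper bound.

For the second, we may assume $n\ge4V$. Take $L=\lfloor\{n/(4V)\}^{1/(d+1)}\rfloor$, so that $q\le L^dV\le n/4$. Use ordinary least squares in each box, as in the local analysis of Ott et al. (2004). If $\operatorname{Cov}(Y_B)$ has rank $m\le q$, the formula for the mean of an inverse Wishart matrix bounds the risk by $qm/(n-m-1)\le2q^2/n$. By Lemma 4, the regret is at most

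$$C(L^dV/n+1/L)\le C(V/n)^{1/(d+1)}.\qquad∎$$

### S.8. Proof of Theorem 5

Write $k=k_{h1}$, $m_t=h(te_1/k_h)$ and $\epsilon=1/(8k^2)$. In this proof, $C$ depends only on $d$.

**A property of the window.** At least one of the following holds:

- (A) $m_2\le1-\epsilon$;
- (B) $|m_t^2-m_{t-1}m_{t+1}|\ge\epsilon$ for some $2\le t<k$.

Suppose both fail. Let $t_*$ be the first index with $m_{t_*}<1/2$, so that $3\le t_*\le k$. The ratios $\varrho_t=m_t/m_{t-1}$ satisfy $\varrho_1,\varrho_2\ge1-\epsilon$, and $|\varrho_{t+1}-\varrho_t|\le4\epsilon$ for $2\le t<t_*$. Hence

$$m_{t_*}\ge1-\sum_{t\le t_*}(1-\varrho_t)\ge1-4\epsilon k^2=1/2,$$

a contradiction.

**The field.** A *cell* is an ordered triple of grids on a line in direction $e_1$. In case (A), a *group* is a translate of the cell $(0,2,1)$. In case (B), it is a translate of the pair of cells $(0,1,-1)$ and $(t,t+1,t+2)$. At least $p/2$ translates fit in the lattice, and each meets at most $36$ translates. A greedy choice gives disjoint groups containing $q\ge p/72$ cells in total.

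Put $\gamma^2=\omega(2e_1)/4$, and assume $n\ge1/\gamma$. On cell $s$, let

$$X=\gamma(y_s,\ y_s+\sqrt r\,z_s,\ z_s),$$

where all $y_s,z_s$ are independent standard normals. Set $X=0$ elsewhere. Then $\Sigma\in\mathcal C(\omega)$. Observe the first two grids of each cell, and let $\Gamma=H\hat\Sigma H^{\mathsf T}+rI$.

**A determinant bound.** The determinant of $\Gamma$ is a polynomial of degree at most four in the $2n$ ensemble variables of any one cell. We first find a point where it is not too small.

Say that two groups interact if some pair of their observed grids has nonzero weight. The interaction graph has a proper coloring with at most $2^{d+2}V(k_h)\le n/2$ colors. Assign orthogonal planes of $\mathbb R^n$ to the colors. Set all ensemble values of $z$ to zero, and let the ensemble vector of each $y_s$ have length $\sqrt n$ and lie in the plane of its group. Then $\Gamma$ is block diagonal over groups.

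In case (A), each block has determinant at least $\gamma^4\epsilon$. In case (B), the block determinant is a quartic in the cosine of the angle between the two vectors of the group. Its leading coefficient is $\gamma^8(m_t^2-m_{t-1}m_{t+1})^2$. A monic quartic has maximum modulus at least $1/8$ on $[-1,1]$, so some angle gives modulus at least $\gamma^8\epsilon^2/8$. In both cases, $|\det\Gamma|\ge n^{-Cq}$ at the chosen point.

Let $f$ be a polynomial of degree at most four on $\mathbb R^{2n}$, and let $g$ be standard Gaussian. The inequality of Carbery and Wright (2001) states that $\mathbb P\{|f(g)|\le x\|f\|_{L^2}\}\le Cx^{1/4}$ when $f\ne0$. The Hermite expansion gives $|f(w)|\le n^C\|f\|_{L^2}$ for $\|w\|\le\sqrt n$. Together these imply

$$\mathbb E\log|f(g)|\ge\log|f(w)|-C\log n.$$

Applying this to one cell at a time yields $\mathbb E\log|\det\Gamma|\ge-Cq\log n$. In particular, $\Gamma$ is almost surely invertible.

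**The estimated gain is too small.** The Gaussian fourth moment formula and $V(k_h)\le n$ give $\mathbb E\|\hat\Sigma\|_F^2+\mathbb E\|\Gamma\|_F^2\le Cq$. The singular values $s_i$ of $\Gamma$ therefore satisfy

$$\mathbb E\sum_i\log_+(1/s_i)\le Cq\log n.$$

By Markov's inequality, with probability at least $1/2$, each of $\hat\Sigma$ and $\Gamma^{-1}$ has at most $q/4$ singular values above $n^C$. On this event, $K(\hat\Sigma)=\hat\Sigma H^{\mathsf T}\Gamma^{-1}$ is the sum of a matrix of rank at most $q/2$ and a matrix of norm at most $n^{2C}$.

Write $Y=\gamma\sqrt r\,\iota z+Y_0$, where $\iota$ is a coordinate embedding and $Y_0$ is independent of $z$. Then $p$ times the conditional regret is at least

$$\|\gamma\sqrt r\,\{K(\hat\Sigma)-K\}\iota\|_F^2 .$$

Keep only the rows at the third grids of the cells. On these rows, $\gamma\sqrt rK\iota=\mu I$ with $\mu=\gamma\operatorname{Var}\{\mathbb E(z_s\mid Y)\}$. Predicting $z_s$ from the difference of the two observations in its cell shows that $\mu\ge\gamma^3/(\gamma^2+2)\ge\gamma^3/3$.

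If $C_*$ is large enough, then $\sqrt r\,n^{2C}\le\gamma^3/6$. The error matrix then stretches every vector by a factor of at least $\gamma^3/6$ on a subspace of dimension at least $q/2$. Its squared Frobenius norm is at least $q\gamma^6/72\ge cp$. ∎

## References

Al-Ghattas, O. and Sanz-Alonso, D. (2024). Non-asymptotic analysis of ensemble Kalman updates: effective dimension and localization. *Inf. Inference* **13**. arXiv:2208.03246.

Anderson, T. W. (1973). Asymptotically efficient estimation of covariance matrices with linear structure. *Ann. Statist.* **1**.

Bandeira, A. S. and van Handel, R. (2016). Sharp nonasymptotic bounds on the norm of random matrices with independent entries. *Ann. Probab.* **44**.

Bickel, P. J. and Levina, E. (2008). Regularized estimation of large covariance matrices. *Ann. Statist.* **36**.

Blum, M., Luby, M. and Rubinfeld, R. (1993). Self-testing/correcting with applications to numerical problems. *J. Comput. System Sci.* **47**.

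Cai, T. T., Zhang, C.-H. and Zhou, H. H. (2010). Optimal rates of convergence for covariance matrix estimation. *Ann. Statist.* **38**.

Carbery, A. and Wright, J. (2001). Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$. *Math. Res. Lett.* **8**.

Catoni, O. (2004). *Statistical Learning Theory and Stochastic Optimization.* Springer.

Chen, J. and Sanz-Alonso, D. (2024). Precision and Cholesky factor estimation for Gaussian processes. arXiv:2412.08820.

Chen, S. X., Sun, H.-X. and Wang, S. (2025). High dimensional ensemble Kalman filter. arXiv:2505.00283.

Cheng, X., Sanz-Alonso, D. and Waniorek, N. (2026). Time-uniform accuracy of ensemble Kalman filters with localization. arXiv:2609.23927.

Cohen, M. B. and Peng, R. (2015). $\ell_p$ row sampling by Lewis weights. *Proc. STOC.*

Forster, J. (2002). A linear lower bound on the unbounded error probabilistic communication complexity. *J. Comput. System Sci.* **65**.

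Kamath, G., Li, J., Singhal, V. and Ullman, J. (2019). Privately learning high-dimensional distributions. *Proc. COLT.*

Leung, G. and Barron, A. R. (2006). Information theory and mixing least-squares regressions. *IEEE Trans. Inform. Theory* **52**.

Ott, E. et al. (2004). A local ensemble Kalman filter for atmospheric data assimilation. *Tellus A* **56**.

Pollack, R. and Roy, M.-F. (1993). On the number of cells defined by a set of polynomials. *C. R. Acad. Sci. Paris* **316**.

Stein, M. L. (2011). When does the screening effect hold? *Ann. Statist.* **39**.

Sun, H.-X., Chen, S. X. and Qiu, Y. (2026). Localization estimator for high dimensional tensor covariance matrices. arXiv:2601.06989.

Triebel, H. (1997). *Fractals and Spectra.* Birkhäuser.

Vovk, V. (2001). Competitive on-line statistics. *Int. Stat. Rev.* **69**.

Warren, H. E. (1968). Lower bounds for approximation by nonlinear manifolds. *Trans. Amer. Math. Soc.* **133**.

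Yang, Y. and Barron, A. (1999). Information-theoretic determination of minimax rates of convergence. *Ann. Statist.* **27**.
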